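\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}
\theoremstyle{remark}
\newtheorem*{rmk}{Remark}

\newcommand{\cc}{\mathbb{C}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\cf}{\mathcal{F}}
\newcommand{\cn}{\mathcal{N}}
\newcommand{\cg}{\mathcal{G}}
\newcommand{\pa}{\mathrm{pa}}

\title{Toric Mechanisms for Discrete Bayesian Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Discrete max-linear Bayesian networks and group-based models both become toric after a linear change of coordinates. We ask which other mechanisms have this property. Suppose that a set of conditional probability tables on a finite state space generates a binary operation with a neutral state. We show that all networks built from these tables, with hidden variables allowed, are toric if and only if the operation is a commutative inverse monoid and each table sends characters to multiples of products of characters. Otherwise there are networks of polynomial size that lie only in toric varieties of dimension exponential in the number of observed variables, whatever linear coordinates are used. For two states we obtain the classification with no hypothesis. On ordered state spaces, with a nondecreasing operation whose neutral state is the least one, toricity characterizes the max-linear structural equations and their versions with monotone weights.
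\end{abstract}

\maketitle

\section{Introduction}

A structural equation model on a directed acyclic graph (DAG) computes each variable from its parents and an independent innovation $Z_i$. Often the innovation enters through a binary operation $\circ$, so that
\begin{equation}\label{eqn:sem}
X_i = f_i(X_{\pa(i)}) \circ Z_i .
\end{equation}
When $\circ$ and the $f_i$ are maxima and the $Z_i$ take finitely many values, this is the discrete max-linear Bayesian network (D-MLBN) of Hollering and Sullivant \cite{HS21}, a discrete version of the max-linear model of \cite{GK18}. They proved that it is a toric variety in the coordinates given by its distribution function, extending a theorem on conjunctive Bayesian networks \cite{BES07}. When $\circ$ is addition in a finite abelian group and the DAG is a tree with hidden interior vertices, we get a group-based phylogenetic model, which is toric in Fourier coordinates \cite{EvS93, SS05}.

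Such coordinates reduce the search for the equations of a model to combinatorics, and they have since been found for other families \cite{BPS22, GMN22}. It is harder to show that none exist, because every basis of linear forms must be excluded. Nicklasson found a Bayesian network that is not toric in any linear coordinates \cite{Nic23}, and Maraj and Pal \cite{MP23} and Kahle and Vill \cite{KV24} use the Lie algebra of linear symmetries to test a given variety. These results concern particular models. They do not say why maxima and abelian groups should work on every graph, or whether anything else does.

In this paper we answer that question for every set of mechanisms which generates an operation with a \emph{neutral state}, meaning a state $0$ with $0 \circ a = a \circ 0 = a$. The mechanisms may be random, and $\circ$ need not be commutative or associative. Theorem \ref{thm:main} shows that there are only two possibilities when hidden variables are allowed. In the first, $\circ$ is a commutative inverse monoid, every mechanism is monomial in its characters, and every network is toric. In the second, there are networks with $n$ observed vertices and $O(n^2)$ vertices in all which are not even \emph{contained} in a toric variety of dimension less than $\lambda^n$, for some fixed $\lambda > 1$. Thus no enlargement of the model by polynomially many parameters can make it toric. For two states we remove the hypothesis on $\circ$ (Theorem \ref{thm:binary}). For three or more states we do not classify the sets of mechanisms that fail it.

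The classification gives a converse to the theorem of \cite{HS21}, and a link between the discrete and continuous models of the kind asked for there. Let $\circ$ be a nondecreasing operation on $[0,\infty)$ with neutral state $0$, and let the $f_i$ be positively homogeneous. We show that all resulting models with hidden variables and finitely supported innovations are toric if and only if the equations are the max-linear equations of \cite{GK18}. We also treat the fully observed setting of \cite{HS21}. There the maxima of the parents can be supplemented by other functions $f_i$, without losing toricity, exactly when those functions are nondecreasing.

The sufficiency of our conditions rests on familiar ideas. Characters of commutative semigroups go back at least to \cite{HZ55}, and product formulas for maxima and sums are standard both for max-linear models \cite{GK18} and for models of causal independence \cite{DG03, HB96}. Our contribution is the necessity and the exponential gap. Its starting point is the unique factorization argument with which Ilten and Zotine describe the linear subspaces of a toric variety \cite{IZ17}; see also \cite{FI21}.

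Section 2 contains background on toric varieties and characters. Section 3 defines the networks and constructs the toric coordinates. Section 4 proves the classification, and Section 5 applies it to max-linear models.

\section{Preliminaries}

This section collects the two tools that we need: a bound on the number of factors in a toric parameterization, and the characters of a binary operation.

\subsection{Toric Varieties and Multilinear Maps}

We work over $\cc$. An irreducible affine cone in $\cc^N$ is \emph{toric} if it is cut out by binomials $aq^u - bq^v$, with $a, b \in \cc$, in some basis $q_1, \ldots, q_N$ of the linear forms. Equivalently, it is the closure of an orbit of a torus acting linearly \cite{ES96}. A cone parameterized by scalar multiples of monomials is toric. For an irreducible cone $V$, let $\tau(V)$ be the smallest dimension of a toric cone containing $V$. Then $\dim V \leq \tau(V) \leq N$, and $V$ is toric if and only if $\tau(V) = \dim V$. If $V \subseteq V'$ then $\tau(V) \leq \tau(V')$.

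Our parameters come in blocks $\theta^{(1)}, \ldots, \theta^{(m)}$, and a polynomial is \emph{multilinear} if it is linear in each block. We identify a function $Q(z_1, \ldots, z_m)$ on a product of finite sets with the multilinear form
\[
\sum_z Q(z)\, \theta^{(1)}_{z_1} \cdots \theta^{(m)}_{z_m}.
\]
If $Q \neq 0$, each block occurs in exactly one of its irreducible factors. So factoring the form amounts to writing the function as a product of functions of disjoint sets of variables. A variable on which $Q$ does not depend contributes the factor $\sum_a \theta^{(i)}_a$. Factors are always counted up to scalars.

The next lemma is a multilinear version of \cite[Lemma 5.2]{IZ17}.

\begin{lemma}\label{lem:factors}
Let $\psi$ be a multilinear map whose image lies in a cone of dimension $d$ cut out by binomials in the coordinates $q_\alpha$, and let $Q_\alpha = q_\alpha(\psi)$. Then each block occurs in at most $d$ of the irreducible polynomials that divide some nonzero $Q_\alpha$.
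\end{lemma}

\begin{proof}
Let $f_1, \ldots, f_s$ be such polynomials, all involving the same block, and let $S_i$ be the set of $\alpha$ for which $Q_\alpha$ is nonzero and divisible by $f_i$. Since $Q_\alpha$ is linear in this block, the $S_i$ are disjoint and $f_i^2$ divides no nonzero $Q_\alpha$. Take a point of the image at which no nonzero $Q_\alpha$ vanishes, and multiply its coordinates in $S_i$ by an arbitrary scalar $t_i$.

Consider a defining binomial, so that $aQ^u = bQ^v$. If both sides are the zero polynomial, both terms also vanish at the rescaled point. Otherwise, comparing the multiplicities of $f_i$ gives $\sum_{\alpha \in S_i} u_\alpha = \sum_{\alpha \in S_i} v_\alpha$, and the rescaled point again satisfies the binomial. The cone therefore contains an affine space of dimension $s$.
\end{proof}

\subsection{Mechanisms and Characters}

Fix a set $A$ of $k \geq 2$ states. A \emph{mechanism} of arity $r \geq 1$ is a table $K(b \mid x)$, with $b \in A$ and $x \in A^r$, such that $\sum_b K(b \mid x) = 1$. The tables of statistical interest are nonnegative, but we allow complex entries and use probabilistic notation for the corresponding finite sums. A function $f : A^r \to A$ is a \emph{deterministic} mechanism. For $\phi : A \to \cc$ we write $K\phi$ for the function $x \mapsto \sum_b K(b \mid x)\phi(b)$.

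Let $\circ$ be a binary mechanism with a neutral state $0$, so that $0 \circ a$ and $a \circ 0$ equal $a$ with probability one. Define operators $L_a$ on $\cc^A$ by
\[
(L_a \phi)(b) = E[\phi(a \circ b)].
\]
Then $L_0$ is the identity and $(L_a\phi)(0) = \phi(a)$. A \emph{character} is a function $\chi$ with $\chi(0) = 1$ and $L_a \chi = \chi(a)\chi$ for all $a$. The constant function $1$ is a character. Distinct characters are eigenvectors of a generic combination of the $L_a$ with distinct eigenvalues, so they are linearly independent and there are at most $k$ of them.

A function on $A^r$ is \emph{monomial} if it has the form $c\,\chi_1(x_1) \cdots \chi_r(x_r)$ with $c \in \cc$ and characters $\chi_j$. A mechanism $K$ is \emph{monomial} if $K\chi$ is monomial for every character $\chi$. We write $L_a^{(i)}$ for $L_a$ acting on the $i$th variable of a function $\phi$ on $A^r$. The index $i$ is \emph{regular} for $\phi$ if $L_a^{(i)}\phi$ is a scalar multiple of $\phi$, possibly zero, for every $a$.

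\begin{lemma}\label{lem:regular}
If $i$ is regular for $\phi \neq 0$, then $\phi(x) = \chi(x_i)\,\phi(x|_{x_i = 0})$ for some character $\chi$. In particular, $\phi$ is monomial if all its indices are regular.
\end{lemma}

\begin{proof}
Write $L_a^{(i)}\phi = \chi(a)\phi$, so that $\chi(0) = 1$. Evaluating at $x_i = 0$ gives the stated formula. Substituting that formula back gives $L_a\chi = \chi(a)\chi$.
\end{proof}

We say that $(A, \circ)$ is a \emph{commutative inverse monoid} if $\circ$ is deterministic, commutative and associative, and there is an $N \geq 1$ with $a^{N+1} = a$ for all $a$. Finite abelian groups are examples, and so are finite lattices under join.

\begin{lemma}\label{lem:monoid}
Let $(A, \circ)$ be a commutative inverse monoid. Then its characters form a basis of $\cc^A$ and are closed under products. A function $f : A^r \to A$ is a monomial mechanism if and only if
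\begin{equation}\label{eqn:affine}
f(x \circ y) \circ f(0) = f(x) \circ f(y) \quad \text{for all } x, y \in A^r,
\end{equation}
where $\circ$ acts coordinatewise on $A^r$.
\end{lemma}

\begin{proof}
The $L_a$ commute and satisfy $L_a^{N+1} = L_a$, so they have a common eigenbasis. By Lemma \ref{lem:regular} it consists of multiples of characters. The characters are the monoid homomorphisms to $(\cc, \cdot)$, so they are closed under products.

Since characters separate points, \eqref{eqn:affine} holds if and only if each function $g(x) = \chi(f(x))$ satisfies $g(x \circ y)g(0) = g(x)g(y)$. Monomial functions satisfy this identity. Conversely, assume it holds. If $g(0) = 0$, taking $y = x$ gives $g = 0$. Otherwise $g/g(0)$ is a homomorphism on $A^r$, and so it is the product of its restrictions to the $r$ axes, which are characters.
\end{proof}

\begin{ex}\label{ex:max}
Let $A = \{0, \ldots, k-1\}$ and let $\circ$ be the maximum $\vee$. The characters are the indicator functions of the sets $\{0, \ldots, j\}$. Taking $y = x$ in \eqref{eqn:affine} gives $f(0) \leq f(x)$, so \eqref{eqn:affine} says that $f(x \vee y) = f(x) \vee f(y)$. Equivalently,
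\begin{equation}\label{eqn:maxlinear}
f(x) = w_1(x_1) \vee \cdots \vee w_r(x_r)
\end{equation}
with nondecreasing functions $w_j$, which may be taken to be the restrictions of $f$ to the axes.
\end{ex}

\section{Networks with Prescribed Mechanisms}

In this section we define the models and give the coordinates in which the monomial ones are toric.

Let $\cf$ be a set of mechanisms on $A$. A \emph{network} $\cn$ over $\cf$ is a DAG with a nonempty set $O$ of \emph{observed} vertices. Each vertex $v$ other than a root has an ordered list of parents, with repetitions allowed, and a mechanism $K_v \in \cf$ of that arity. The roots are the innovations. They are independent, and the root $v$ has an arbitrary distribution $\theta^{(v)}$ on $A$. The probability of $g \in A^O$ is
\[
p_g = \sum_{x \,:\, x_O = g} \ \prod_{v \text{ a root}} \theta^{(v)}_{x_v} \prod_{v \text{ not a root}} K_v(x_v \mid x_{\pa(v)}).
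\]
We homogenize by letting each $\theta^{(v)}$ range over $\cc^A$. This gives a multilinear map $\psi_\cn$, and we let $V_\cn$ be the Zariski closure of its image. We call $\cn$ \emph{toric} if $V_\cn$ is, and we write $\tau(\cn) = \tau(V_\cn)$. A function $\phi$ on $A^O$ defines the linear form $\sum_g \phi(g)p_g$, which pulls back to the multilinear form
\[
Q_\phi(z) = E[\phi(X_O) \mid \text{the roots take the values } z].
\]

A mechanism is \emph{derived} from $\cf$ if it is the conditional distribution of a non-root vertex of some network over $\cf$ given some of the roots, where every other root has its parameter vector frozen at a complex vector with sum one. Members of $\cf$ and compositions of derived mechanisms are derived. Suppose that $\cn$ uses derived mechanisms from a fixed finite list. Replace each by its defining network and release the frozen roots. The result is a network $\cn'$ over $\cf$ with the same observed vertices, at most a constant times as many vertices, and $V_\cn \subseteq V_{\cn'}$. We may therefore use derived mechanisms freely when bounding $\tau$ from below.

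\begin{thm}\label{thm:toric}
Let $(A, \circ)$ be a commutative inverse monoid. Then every network whose mechanisms are monomial is toric.
\end{thm}

\begin{proof}
By Lemma \ref{lem:monoid}, the linear forms
\[
q_\chi = E\Big[\prod_{v \in O} \chi_v(X_v)\Big],
\]
indexed by tuples of characters, are a basis. Give each hidden vertex the character $1$, and sum out the non-root vertices in reverse topological order. Summing out $v$ replaces its character by a scalar times one character of each parent. Since characters are closed under products, each remaining vertex still carries a single character. In the end
\[
q_\chi = c_\chi \prod_{v \text{ a root}} \theta^{(v)}(\eta_v), \qquad \text{where } \theta^{(v)}(\eta) = \sum_a \theta^{(v)}_a \eta(a),
\]
for a constant $c_\chi$ and characters $\eta_v$. As $\eta$ runs over the characters, the $\theta^{(v)}(\eta)$ are coordinates on the block $\theta^{(v)}$. So the parameterization is monomial.
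\end{proof}

For the maximum, the $q_\chi$ are the values of the distribution function used in \cite{HS21}. For an abelian group they are the Fourier coordinates. Other monoids mix the two.

\begin{ex}
Let $A = \{0, 1, \infty\}$, where $0$ and $1$ are added modulo $2$ and $\infty$ is absorbing. The characters are $\chi_0 = (1,1,1)$, $\chi_+ = (1,1,0)$ and $\chi_- = (1,-1,0)$. Consider $X_1 = Y \circ Z_1$ and $X_2 = Y \circ Z_2$, with only $X_1$ and $X_2$ observed. Then
\[
q_{\eta\eta'} = \theta^{(Y)}(\eta\eta')\,\theta^{(Z_1)}(\eta)\,\theta^{(Z_2)}(\eta').
\]
One of the resulting binomials is $q_{0+}q_{+-} - q_{0-}q_{++}$.
\end{ex}

\section{Classification of Toric Mechanisms}

In this section we prove the converse of Theorem \ref{thm:toric}. There are two obstructions to toricity: too few characters, and a mechanism that does not respect them. Each forces exponentially many irreducible factors in Lemma \ref{lem:factors}. Until Theorem \ref{thm:binary}, $\circ$ is a binary mechanism with a neutral state $0$. Repeated products are bracketed from the left, with one vertex for each use of $\circ$.

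For the first obstruction, let $\cn_n$ have roots $Z_1, \ldots, Z_n$ and a root $Y_{ij} = Y_{ji}$ for each pair $i \neq j$. Its observed vertices are
\[
X_i = (Y_{i1} \circ \cdots \circ Y_{i,i-1} \circ Y_{i,i+1} \circ \cdots \circ Y_{in}) \circ Z_i, \qquad i = 1, \ldots, n.
\]
This network has $O(n^2)$ vertices.

\begin{prop}\label{prop:few}
If $\circ$ has exactly $c$ characters, then for all $n \geq 2$,
\[
k^n \leq \big(n\,\tau(\cn_n) + 1\big)^{k-1} c^n .
\]
In particular, $\tau(\cn_n)$ grows exponentially if $c < k$.
\end{prop}

\begin{proof}
Choose a toric cone of dimension $d = \tau(\cn_n)$ containing $V_{\cn_n}$, and coordinates in which it is cut out by binomials. These coordinates are a basis of the functions on $A^n$. Fix one of them, $\phi$. Since $0$ is neutral,
\begin{equation}\label{eqn:switch}
Q_\phi(y, \cdot) =
\begin{cases}
\phi & \text{if } y = 0, \\
L_a^{(i)} L_a^{(j)} \phi & \text{if } y_{ij} = a \text{ and all other entries of } y \text{ are } 0.
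\end{cases}
\end{equation}
In particular $Q_\phi \neq 0$. Let $Q_\phi = \prod_s f_s$ be its factorization into irreducibles. Let $B_s$ be the set of $i$ such that $f_s$ involves $Z_i$, and let $f_s^0$ be the function of $z_{B_s}$ obtained by setting $y = 0$ in $f_s$. Then $\phi = \prod_s f_s^0$.

Color each index $i$ that is not regular for $\phi$ by a state $a \neq 0$ for which $L_a^{(i)}\phi$ is not a multiple of $\phi$. We claim that indices of the same color lie in the same $B_s$. Suppose instead that $i \in B_s$ and $j \in B_t$ both have color $a$, with $s \neq t$. Then $L_a^{(i)} f_s^0$ is not a multiple of $f_s^0$, and $L_a^{(j)} f_t^0$ is not a multiple of $f_t^0$. In particular both are nonzero, and so is
\[
L_a^{(i)} L_a^{(j)} \phi = \big(L_a^{(i)} f_s^0\big)\big(L_a^{(j)} f_t^0\big) \prod_{u \neq s, t} f_u^0 .
\]
By \eqref{eqn:switch}, this function is also obtained from $\prod_u f_u^0$ by changing $y_{ij}$ from $0$ to $a$. That change affects only the one factor that involves $Y_{ij}$. The factors of a nonzero function along a fixed partition of its variables are unique up to scalars, so we have a contradiction.

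Hence at most $k-1$ of the sets $B_s$ contain an index that is not regular. Apply Lemma \ref{lem:regular} to each index outside these sets. It shows that $\phi$ is, up to a scalar, a product of at most $k-1$ of the functions $f_s^0$ and of one character in each remaining variable. By Lemma \ref{lem:factors}, as $\phi$ runs over the basis there are at most $nd$ irreducible factors that involve some $Z_i$. So there are at most $(nd+1)^{k-1}c^n$ possibilities for $\phi$ up to scalars, while the basis has $k^n$ elements.
\end{proof}

When the characters do form a basis, a star with one hidden center detects the second obstruction.

\begin{prop}\label{prop:star}
Suppose that $\circ$ has $k$ characters and that one of the following holds.
\begin{enumerate}
\item[(i)] $K$ is a mechanism and $\chi_1$ is a character such that $K\chi_1$ is not monomial. In this case put $m = 1$.
\item[(ii)] $\chi_1$ and $\chi_2$ are characters whose product is not a character. In this case put $m = 2$ and let $K$ be the identity $x \mapsto x \circ 0$.
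\end{enumerate}
Let $r$ be the arity of $K$. After reordering the arguments of $K$, the network
\[
U_i = K(Y \circ Y_{i1}, Y_{i2}, \ldots, Y_{ir}), \qquad X_{il} = U_i \circ Z_{il} \qquad (i \in [n],\ l \in [m]),
\]
with roots $Y$, $Y_{ij}$, $Z_{il}$ and observed vertices $X_{il}$, has $\tau \geq 2^n$.
\end{prop}

\begin{proof}
For $S \subseteq [m]$ let $g_S = K\big(\prod_{l \in S}\chi_l\big)$, and put $g = g_{[m]}$. In both cases $g$ is not monomial, each $g_S$ with $S \neq [m]$ is a product of characters, and no $\chi_l$ equals $1$. By Lemma \ref{lem:regular} some index is not regular for $g$, and we take it to be the first. Fix $a$ such that $g$ and $L_a^{(1)}g$ are linearly independent.

Restrict the block of $Z_{il}$ to the plane on which $\theta^{(Z_{il})}(\eta) = 0$ for every character $\eta \neq 1, \chi_l$. This plane has coordinates $s_{il} = \theta^{(Z_{il})}(1)$ and $t_{il} = \theta^{(Z_{il})}(\chi_l)$. The restricted map is still multilinear, and its image lies in the variety of the network. For $\Lambda \subseteq [n] \times [m]$, with rows $\Lambda_i \subseteq [m]$, define
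\[
\mu_\Lambda = \prod_{(i,l) \in \Lambda} t_{il} \prod_{(i,l) \notin \Lambda} s_{il},
\qquad
h_\Lambda(y, y_1, \ldots, y_n) = \prod_{i=1}^n \big(L_y^{(1)} g_{\Lambda_i}\big)(y_i),
\]
where $y_i = (y_{i1}, \ldots, y_{ir})$. Setting $y = 0$ shows that $h_\Lambda \neq 0$. Computing in the basis of products of characters, we see that the coordinates of the restricted map span the space $W$ with basis $\{\mu_\Lambda h_\Lambda\}$.

Call $\Lambda$ \emph{pure} if each row is empty or equal to $[m]$. For a nonzero form $h$ involving $Y$, let $I(h)$ be the set of $i$ such that the irreducible factor of $h$ involving $Y$ also involves one of $Y_{i1}, \ldots, Y_{ir}$. We need two facts.
\begin{enumerate}
\item[(a)] If $\Lambda_i \neq [m]$, then $i \notin I(h_\Lambda)$.
\item[(b)] If $\Lambda$ is pure and $\Lambda_i = [m]$, then $i \in I(h_\Lambda)$.
\end{enumerate}
In (a), $g_{\Lambda_i}$ is a product of characters, so $(L_y^{(1)} g_{\Lambda_i})(y_i)$ is a function of $y$ times a function of $y_i$. Thus the variables $y_i$ split off from $h_\Lambda$. For (b), fix $y$ and consider the span of the functions of $y_i$ obtained from $h_\Lambda$ by fixing all other variables. If $i \notin I(h_\Lambda)$, this span is the same for every $y$ at which it is nonzero. But it is $\cc g$ at $y = 0$ and $\cc L_a^{(1)} g$ at $y = a$.

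Let $\pi$ be the projection of $W$ that keeps only the terms with $\Lambda$ pure. It has rank $2^n$. We claim that if $Q = \sum c_\Lambda \mu_\Lambda h_\Lambda$ has $\pi Q \neq 0$, then $\pi Q$ is determined up to a scalar by the irreducible factor $f$ of $Q$ that involves $Y$.

Write $Q = fe$, and let $B$ be the set of pairs $(i,l)$ such that $f$ involves $Z_{il}$. Expanding in the variables $s$ and $t$ gives coefficients $f_{\Lambda'}$ of $f$ for $\Lambda' \subseteq B$, and coefficients $e_{\Lambda''}$ of $e$ for $\Lambda''$ disjoint from $B$. They satisfy
\begin{equation}\label{eqn:coeffs}
f_{\Lambda'}\, e_{\Lambda''} = c_{\Lambda' \cup \Lambda''}\, h_{\Lambda' \cup \Lambda''}.
\end{equation}
Whenever this product is nonzero, $I(f_{\Lambda'}) = I(h_{\Lambda' \cup \Lambda''})$. Let $J$ be the union of the sets $I(f_{\Lambda'})$ over all nonzero $f_{\Lambda'}$. It depends only on $f$.

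Suppose that $\Lambda' \cup \Lambda''$ is pure and has a nonzero coefficient, and let $(i,l) \notin B$. If $(i,l) \in \Lambda''$, then $i \in J$ by (b). Conversely, if $i \in J$, choose $\tilde\Lambda'$ with $i \in I(f_{\tilde\Lambda'})$. Since $e_{\Lambda''} \neq 0$, we can apply \eqref{eqn:coeffs} and (a) to $\tilde\Lambda' \cup \Lambda''$. Its $i$th row is $[m]$, so $(i,l) \in \Lambda''$. Therefore all pure terms of $Q$ have the same $\Lambda''$, namely $(J \times [m]) \setminus B$. By \eqref{eqn:coeffs}, $f$ also determines $e_{\Lambda''}$ up to a scalar. This proves the claim.

Now take any toric cone containing the variety of the network. Its coordinates pull back to a spanning set of $W$, so their images under $\pi$ include $2^n$ pairwise non-proportional nonzero forms. By the claim, there are at least $2^n$ irreducible factors involving $Y$. Lemma \ref{lem:factors} shows that the cone has dimension at least $2^n$.
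\end{proof}

We say that $\cf$ is \emph{exponentially non-toric} if there is a $\lambda > 1$ such that, for infinitely many $n$, some network $\cn$ over $\cf$ has $n$ observed vertices, $O(n^2)$ vertices in all, and $\tau(\cn) \geq \lambda^n$. The two propositions together give the classification.

\begin{thm}\label{thm:main}
Let $\cf$ be a set of mechanisms on a finite set $A$, and suppose that a binary mechanism $\circ$ with a neutral state is derived from $\cf$. Then the following are equivalent.
\begin{enumerate}
\item Every network over $\cf$ is toric.
\item For networks $\cn$ over $\cf$, $\tau(\cn)$ is bounded by a polynomial in the number of vertices.
\item $(A, \circ)$ is a commutative inverse monoid and every mechanism in $\cf$ is monomial.
\end{enumerate}
If these conditions fail, then $\cf$ is exponentially non-toric.
\end{thm}

\begin{proof}
Theorem \ref{thm:toric} shows that (3) implies (1). Also (1) implies (2), since $\dim V_\cn$ is at most $k$ times the number of roots. An exponentially non-toric set violates (2). So it remains to prove (3) under the assumption that $\cf$ is not exponentially non-toric.

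By Proposition \ref{prop:few}, the characters form a basis of $\cc^A$. By Proposition \ref{prop:star}, every mechanism in $\cf$ is monomial and the characters are closed under products. Fix $a, b \in A$. The linear functional $\phi \mapsto E[\phi(a \circ b)]$ takes the value $\chi(a)\chi(b)$ at each character $\chi$. It is thus multiplicative on a basis that is closed under products and contains $1$. So it is an algebra homomorphism $\cc^A \to \cc$, that is, evaluation at a point. Hence $\circ$ is deterministic.

The map $a \mapsto (\chi(a))_\chi$ now embeds $(A, \circ)$ in $\cc^k$ with coordinatewise multiplication, so $\circ$ is commutative and associative. Each character has only finitely many distinct powers, so its nonzero values are roots of unity. It follows that $a^{N+1} = a$ for some $N \geq 1$ and all $a$.
\end{proof}

\begin{rmk}
When $\circ \in \cf$, the theorem remains true if we consider only networks of the form \eqref{eqn:sem}, where every variable has its own innovation. Indeed, an arbitrary network over $\cf$ is recovered from one of this form by setting the extra innovations to $0$, and $\tau$ can only increase under enlargement of the model. For the same reason, the lower bound survives when the entries of the tables are made into free parameters.
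\end{rmk}

Some hypothesis on $\cf$ is needed. If each mechanism depends on at most one argument, then $\psi_\cn$ is a tensor product of linear maps, one for each root, and a constant tensor. So $V_\cn$ is a cone over a Segre variety, and it is toric whatever the mechanisms are. For two states this is the only exception.

\begin{thm}\label{thm:binary}
Let $\cf$ be any set of mechanisms on $\{0,1\}$. Every network over $\cf$ is toric if and only if all $K \in \cf$ belong to a single one of the following four classes, where the constant $w$ and the set $S$ may depend on $K$.
\begin{enumerate}
\item $K(0 \mid x) = w \prod_{j \in S}(1 - x_j)$, a disjunction with noise at the output.
\item $K(1 \mid x) = w \prod_{j \in S} x_j$, a conjunction with noise at the output.
\item $K(0 \mid x) - K(1 \mid x) = w \prod_{j \in S}(1 - 2x_j)$, a parity with noise at the output.
\item $K$ depends on at most one argument.
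\end{enumerate}
Otherwise $\cf$ is exponentially non-toric.
\end{thm}

\begin{proof}
A monoid on $\{0,1\}$ is given by OR, AND, addition modulo $2$, or its negation. Their nontrivial characters are $1-x$, $x$, $1-2x$ and $2x-1$, so the first three classes are exactly their monomial mechanisms. All four classes are therefore toric.

Suppose that $\cf$ lies in none of the classes. We identify a mechanism with the polynomial, affine in each variable, that extends $K(1 \mid x)$. Composing mechanisms on disjoint sets of inputs corresponds to composing these polynomials. Some member of $\cf$ depends on at least two arguments. Freezing the others at generic values gives a derived mechanism $M(x,y)$ that depends on both $x$ and $y$.

First suppose that $M = \gamma + \delta(x - \alpha)(y - \beta)$ with $\delta \neq 0$. By Theorem \ref{thm:main} it suffices to derive a mechanism with a neutral state. Freezing $y$ gives every affine map with $\alpha \mapsto \gamma$, and freezing $x$ gives every affine map with $\beta \mapsto \gamma$. If $\alpha = \beta = \gamma$, choose a state $e \neq \gamma$. Composing $M$ with a dilation about $\gamma$ gives
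\[
\gamma + \frac{(x - \gamma)(y - \gamma)}{e - \gamma},
\]
which has the neutral state $e$. Otherwise we may assume $\alpha \neq \gamma$. Let $\ell$ be an affine map with $\ell(\alpha) \neq \gamma$, and let $\ell_2$ be the affine map with $\ell_2(\alpha) = \gamma$ and $\ell_2(\gamma) = \ell(\alpha)$. Then $\ell_2$ is invertible and $\ell_2^{-1}\ell$ sends $\alpha$ to $\gamma$. Thus all affine maps are derived. So is $xy = (M(x+\alpha, y+\beta) - \gamma)/\delta$, which has the neutral state $1$.

The remaining case is $M = a + bx + cy$ with $bc \neq 0$. Form the network $\cn_n$ with $M$ in place of $\circ$. Given the roots, the $X_i$ are independent with means $a' + \sum_j b_{ij} y_{ij} + cz_i$, where every $b_{ij}$ is nonzero. Regard $\phi^0 = Q_\phi(0, \cdot)$ as a polynomial that is affine in each $z_i$. The map $\phi \mapsto \phi^0$ is invertible, and changing $y_{ij}$ to $1$ translates $z_i$ and $z_j$ by nonzero amounts. If such a polynomial depends on $z_i$, no nontrivial translate in $z_i$ is a multiple of it. The argument of Proposition \ref{prop:few} then shows that all variables on which $\phi^0$ depends lie in a single irreducible factor $f$ of $Q_\phi$. So $\phi^0$ is constant or a multiple of $f^0$. Lemma \ref{lem:factors} gives $2^n \leq n\,\tau(\cn_n) + 1$.
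\end{proof}

The next two examples apply the bounds to some familiar mechanisms.

\begin{ex}
The truncated sum $a \circ b = \min(a+b, 2)$ on $\{0,1,2\}$ has only the two characters $(1,1,1)$ and $(1,0,0)$. Proposition \ref{prop:few} gives $\tau(\cn_n) \geq ((3/2)^{n/2} - 1)/n$. A nonabelian group has fewer characters than elements, so it too is exponentially non-toric.
\end{ex}

\begin{ex}
Let $\circ$ be OR, and let $K$ be an edge of a noisy-OR network, which transmits a $1$ with fixed probability $w \in (0,1)$ and otherwise outputs $0$. It sends the character $(1,0)$ to $(1, 1-w)$, which is not monomial. By Proposition \ref{prop:star}, the model $X_i = K(Y \vee Y_i) \vee Z_i$ has $\tau = 2^n$, the dimension of its ambient space. The $X_i$ are independent given $Y$. So the secant variety of the Segre variety $(\pp^1)^n$ lies in no proper toric subvariety in any linear coordinates, although it is covered by toric charts in the nonlinear coordinates of \cite{MOZ15}.
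\end{ex}

\section{Toric Characterizations of Max-Linear Models}

In this section the states are ordered, and we show that toricity singles out the maximum. We begin with a finite chain.

\begin{cor}\label{cor:ordinal}
Let $\cf$ be a set of functions on $\{0, \ldots, k-1\}$ containing an operation $\circ$ that is nondecreasing in each argument and has neutral state $0$. Every network over $\cf$ is toric if and only if $\circ$ is the maximum and every $f \in \cf$ has the form \eqref{eqn:maxlinear}.
\end{cor}

\begin{proof}
If $(A, \circ)$ is a commutative inverse monoid, then $a \leq a^2 \leq \cdots \leq a^{N+1} = a$, so $a \circ a = a$. Hence
\begin{equation}\label{eqn:squeeze}
a \vee b \leq a \circ b \leq (a \vee b) \circ (a \vee b) = a \vee b.
\end{equation}
Now apply Theorem \ref{thm:main} and Example \ref{ex:max}.
\end{proof}

The same conclusion holds for real-valued equations. If $\cf$ is a set of functions $[0,\infty)^r \to [0,\infty)$, a \emph{discrete model} over $\cf$ is a network together with a finite set of possible values for each root. The observed vertices then take finitely many values, and the variety of the model is defined as before.

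\begin{thm}\label{thm:real}
Let $\cf$ be a set of functions on $[0,\infty)$ containing an operation $\circ$ that is nondecreasing in each argument and has neutral state $0$. Every discrete model over $\cf$ is toric if and only if $\circ$ is the maximum and every $f \in \cf$ has the form \eqref{eqn:maxlinear} with nondecreasing $w_j$. If the members of $\cf$ are positively homogeneous, this means that each has the form $\bigvee_j c_j x_j$ with $c_j \geq 0$.
\end{thm}

\begin{proof}
Suppose the functions have the stated form. Then each vertex is a maximum of nondecreasing functions of single roots. So $P(X_O \leq g)$ is a product over the roots $v$ of the probabilities that $Z_v$ lies in an initial segment of its set of values. The probabilities of the nonempty initial segments are coordinates on the block of $v$, so the model is toric.

Conversely, suppose all discrete models are toric, and assume that $a \circ a > a$ for some $a$. Then $a > 0$. Consider $X_1 = Y \circ Z_1$ and $X_2 = Y \circ Z_2$, where the three roots are hidden and take values in $\{0, a\}$. The eight values of $(Y, Z_1, Z_2)$ give distinct observations, except that $(0,a,a)$ and $(a,0,0)$ give the same one. So the projective variety of the model is the projection of the Segre variety $(\pp^1)^3 \subset \pp^7$ from the point
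\[
\omega = e_0 \otimes e_a \otimes e_a - e_a \otimes e_0 \otimes e_0 .
\]
This tensor has rank two, so the projection is finite. It is birational, because ratios of the six other coordinates recover the parameters. Thus $(\pp^1)^3$ is the normalization of the model. A torus acting linearly on the model with a dense orbit lifts to the normalization, where it acts as a maximal torus of $\mathrm{PGL}_2^3$. It preserves the linear system of hyperplanes through $\omega$, so it fixes $\omega$. But the fixed points of such a torus in $\pp^7$ have rank one. This contradiction shows that $a \circ a = a$ for all $a$, and $\circ$ is the maximum by \eqref{eqn:squeeze}.

Next suppose that $f(x \vee y) \neq f(x) \vee f(y)$ for some $f \in \cf$ and $x, y \in [0,\infty)^r$. Let $B$ consist of $0$ and the entries of $x$ and $y$, and let $A = B \cup f(B^r)$. Let $\rho : A \to B$ round down, and put $K(x) = f(\rho(x_1), \ldots, \rho(x_r))$. By Example \ref{ex:max}, $K$ is not a monomial mechanism on the chain $A$. The network of Proposition \ref{prop:star} therefore has $\tau \geq 2^n$, while its dimension is $O(n)$. Since $\rho$ preserves maxima, its variety is that of a discrete model over $\cf$ in which $Y$ and the $Y_{ij}$ take values in $B$. This is a contradiction for large $n$.

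So each $f \in \cf$ preserves maxima and has the form \eqref{eqn:maxlinear}, with $w_j$ its restriction to the $j$th axis. If $f$ is positively homogeneous, then $w_j(x_j) = w_j(1)x_j$.
\end{proof}

Finally we return to the setting of \cite{HS21}, where every $X_i$ is observed. Here the theorem of that paper extends further, and we can say exactly how far.

\begin{thm}\label{thm:observed}
Let $\cf$ be a set of functions on $A = \{0, \ldots, k-1\}$ containing the maximum of each arity. Consider the models
\[
X_i = f_i(X_{\pa(i)}) \vee Z_i, \qquad f_i \in \cf,
\]
in which $X_i = Z_i$ at the sources and all the $X_i$ are observed. All of these models are toric if and only if every $f \in \cf$ is nondecreasing in each argument.
\end{thm}

\begin{proof}
Write $\alpha^{(i)}_j = \sum_{l \leq j}\theta^{(i)}_l$. Suppose that the $f_i$ are nondecreasing, and let $\cg$ be the set of $g$ with $g_i \geq f_i(g_{\pa(i)})$ at every vertex that has parents. Then $p_g = 0$ for $g \notin \cg$. For $g \in \cg$, induction along the DAG shows that $X \leq g$ if and only if $Z \leq g$. Hence, as in \cite[Theorem 4.3]{HS21},
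\[
\sum_{h \leq g} p_h = \prod_i \alpha^{(i)}_{g_i}.
\]
These forms, together with the $p_g$ for $g \notin \cg$, are a basis. So the model is toric.

Now suppose that $f \in \cf$ is not nondecreasing, say in its first argument. Choose states $a, c_1, \ldots, c_{r-1}$ such that
\[
f(a, c_1, \ldots, c_{r-1}) > f(a+1, c_1, \ldots, c_{r-1}) =: b.
\]
We build a model with sources $C_0, \ldots, C_{r-1}$, five core vertices and ten sinks. The core vertices $X_1, \ldots, X_5$ follow the D-MLBN equations for the edges $1 \to 3$, $2 \to 3$, $3 \to 5$, $4 \to 5$, and each has $C_0$ as an additional parent. The sinks are
\[
U_j = X_j \vee Z_j', \qquad U_j' = f(X_j, C_1, \ldots, C_{r-1}) \vee Z_j'' \qquad (j = 1, \ldots, 5).
\]
Let $V$ be the variety of this model, and assume that it is toric.

Use the coordinates $P(C = c,\ X = x,\ U \leq u,\ U' \leq u')$. Such a coordinate vanishes on $V$ unless $x_j \leq u_j$ and $f(x_j, c_1, \ldots, c_{r-1}) \leq u_j'$ for all $j$. In that case it equals $P(X = x \mid C = c)$ times a monomial in the parameters $\theta$ of the sources and $\alpha$ of the sinks, and this monomial determines $(c, u, u')$. Rescaling these parameters gives a torus $T_0$ acting linearly on $V$. Its weight spaces, among the linear forms on $V$, are indexed by the triples $(c, u, u')$.

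The maximal tori of the group of linear automorphisms of $V$ are conjugate \cite[\S 11.3]{Bor91}, and one of them has a dense orbit. So there is a torus $T \supseteq T_0$ with a dense orbit, and each weight space of $T_0$ has a basis of $T$-eigenvectors. The nonzero rational eigenfunctions of $T$ form a multiplicative group $H$. Elements of $H$ with linearly independent weights are algebraically independent, and an element of weight zero is constant. Therefore:
\begin{quote}
$(*)$ If some elements of $H$ are algebraically dependent, then a nontrivial product of integer powers of them is constant.
\end{quote}

Take $c = (a, c_1, \ldots, c_{r-1})$, which forces $x_j \geq a$. The three choices
\[
(u_j, u_j') = (a, k-1), \quad (a+1, b), \quad (a+1, k-1)
\]
restrict $x_j$ to $\{a\}$, to $\{a+1\}$, and to $\{a, a+1\}$ respectively. The possible states $x \in \{a, a+1\}^5$ correspond to the order ideals $I = \{j : x_j = a\}$ of the core. Up to a common factor, $P(X = x \mid C = c)$ is then
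\[
p_I = \prod_{j \in I} t_j \prod_{j \text{ minimal outside } I}(1 - t_j), \qquad t_j = \alpha^{(j)}_a / \alpha^{(j)}_{a+1}.
\]
If $I$ and $I \cup \{j\}$ are order ideals, some weight space is a multiple of the span of $p_I$ and $p_{I \cup \{j\}}$. So some fractional linear transform of $p_{I \cup \{j\}}/p_I$ belongs to $H$.

Put $o_j = t_j/(1 - t_j)$. The four such ratios among the ideals $\emptyset, 1, 2, 12$, and the four among $12, 123, 124, 1234$, are
\[
o_1,\ o_2,\ o_1(1-t_3),\ o_2(1-t_3) \qquad \text{and} \qquad o_3,\ o_4,\ o_3(1-t_5),\ o_4(1-t_5).
\]
Each list has the form $\xi, \eta, \xi\zeta, \eta\zeta$ with $\xi, \eta, \zeta$ algebraically independent. By $(*)$, the four transforms that lie in $H$ satisfy a multiplicative relation. All four exponents are nonzero, since any three of the functions are algebraically independent. Suppose one of the transforms had a zero or pole at some $\kappa \in \cc \setminus \{0\}$. Then one of the irreducible polynomials $\xi - \kappa$, $\eta - \kappa$, $\xi\zeta - \kappa$, $\eta\zeta - \kappa$ would occur in exactly one factor of the relation, which is impossible. So each transform is a multiple of $z$ or $1/z$, and $\xi, \eta, \zeta \in H$.

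The first list now gives $1 - t_3 \in H$, and the second gives $t_3/(1 - t_3) \in H$. These two functions are algebraically dependent, but no nontrivial product of their powers is constant. This contradicts $(*)$.
\end{proof}

Our last example shows how much the answer depends on whether hidden variables are present.

\begin{ex}
On $\{0,1\}$, allow both $f_i = \bigvee_j x_j$ and $f_i = \bigwedge_j x_j$ in the equations $X_i = f_i(X_{\pa(i)}) \vee Z_i$. Then an event may be triggered by any one of its parents, or only by all of them together. By Theorem \ref{thm:observed}, every such fully observed model is toric. However, $x_1 \wedge x_2$ does not have the form \eqref{eqn:maxlinear}. So Proposition \ref{prop:star} applies to
\[
X_i = \big((Y \vee Y_{i1}) \wedge Y_{i2}\big) \vee Z_i, \qquad i = 1, \ldots, n,
\]
with only the $X_i$ observed. This model has $3n+1$ parameters, and the only toric variety that contains it is the whole space $\cc^{2^n}$.
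\end{ex}

\end{document}
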